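\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{Kolmogorov Approximation without Error Accumulation:\\ Deadline Probabilities in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The probability that a series-parallel schedule misses a deadline can be estimated by combining the distributions of its $n$ tasks bottom-up and compressing each intermediate table. With the existing compression rules the errors accumulate, and the tables must grow polynomially with $n$. We give a randomised algorithm whose tables have expected size $\tO(1/\varepsilon)$ for every schedule, which up to logarithmic factors is what a single compression needs. For an input of size $N$ it runs in expected time $\tO(N+n\varepsilon^{-4/3})$. It bounds the probabilities of missing all deadlines from one side, with \emph{relative} error $\varepsilon$, down to a floor $p$ that enters the running time only polylogarithmically. Sampling needs time of order $n/(p\varepsilon^2)$ for this task, and $n/\varepsilon^2$ even for additive error. A simpler variant handles arbitrary monotone operations in time $\tO(N+n\varepsilon^{-2})$. We also prove that polynomially large tables are unavoidable for one-sided compression rules and for deterministic idempotent ones.
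\end{abstract}

\section{Introduction}

A discrete random variable with a large support can be replaced by one with a small support and nearly the same cumulative distribution function (cdf). Cohen, Fried and Weiss~\cite{CFW} and Cohen, Grinshpoun and Weiss~\cite{CGW} study how to do this optimally for the Kolmogorov distance $d_K(X,X')=\sup_t|F_X(t)-F_{X'}(t)|$ and for its one-sided version.

Their motivation is the deadline problem~\cite{CSW}. A \emph{series-parallel schedule} is a binary tree whose $n$ leaves are tasks with independent non-negative durations, and whose inner nodes take the sum or the maximum of their children. The value $X$ of the root is the \emph{makespan}. Computing $\Pr(X>t)$ exactly is NP-hard, so one evaluates the tree bottom-up and compresses every intermediate distribution. What matters in this application is the error at the root, and optimising each compression separately does not stop that error from growing with $n$. The known guarantee needs tables of size $n/\varepsilon$ and is asymptotically slower than sampling. It is also additive, so it says little about a schedule that may miss its deadline only once in $10^9$ runs.

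The main contribution of this paper is an algorithm in which the errors do not accumulate, beyond logarithmic factors, whatever the shape of the tree. We measure its quality as follows.

\begin{definition}
A random variable $X'$ is a one-sided $(\varepsilon,p)$-approximation of $X$ if, for all $t$,
\[
\Pr(X>t)\;\le\;\Pr(X'>t)\;\le\;(1+\varepsilon)\Pr(X>t)+p .
\]
\end{definition}

Taking $p=\varepsilon$ gives a one-sided Kolmogorov approximation with $d_K(X,X')\le2\varepsilon$. Smaller values of $p$ give relative accuracy for rare events.

A \emph{table} is a finitely supported probability distribution, stored as a list of atoms and their masses. Its size $|\mu|$ is the length of the list. We write $N$ for the total size of the tables of the tasks. Arithmetic operations, comparisons and uniform draws from $[0,1]$ have unit cost. Throughout, $\varepsilon,p,\delta\in(0,1/4]$, and $\tO$ hides a fixed power of $\log(N/(\varepsilon p\delta))$.

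\begin{theorem}\label{thm:main}
Given a series-parallel schedule, one can compute in expected time $\tO(N+n\varepsilon^{-4/3})$ a table of size $O(\varepsilon^{-1}\log(1/p))$ that, with probability at least $1-\delta$, is a one-sided $(\varepsilon,p)$-approximation of the makespan. Apart from the input tables, each table passed from a node to its parent has expected size $\tO(1/\varepsilon)$.
\end{theorem}

The table size is optimal up to the logarithmic factors, since a single variable that is uniform on many points needs $\Omega(1/\varepsilon)$ atoms. To our knowledge this is the first algorithm for these schedules that achieves relative error in near-linear time. It also appears to be the first whose worst-case bound for additive error is near-linear in $n$ and subquadratic in $1/\varepsilon$.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:errors} shows why one-sided and deterministic rules fail, and develops a way to account for the errors of unbiased rules. Section~\ref{sec:grid} gives a simple algorithm for arbitrary monotone operations. Section~\ref{sec:fast} uses it as the first phase of the algorithm of Theorem~\ref{thm:main}. Section~\ref{sec:discussion} lists limitations and open questions.

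\section{Related work}\label{sec:related}

The closest work is that of Cohen, Shimony and Weiss~\cite{CSW}. They give a deterministic additive scheme for series-parallel schedules, with a stated running time of $\tO(n^5/\varepsilon^2)$, and show that the errors of their trimming operator can add up linearly. A direct implementation with $n/\varepsilon$ atoms per table takes time $\tO(N+n^3/\varepsilon^2)$. The papers~\cite{CFW,CGW} optimise the individual compression step. Recently Zhou, Wang and Reps~\cite{ZWR} gave sound bottom-up error bounds for trees of sums, maxima and minima, in which the errors again combine linearly. These guarantees are certain, whereas ours hold with probability $1-\delta$.

For sums alone, relative error is achieved in polynomial time by rounding probabilities to a geometric grid~\cite{GKMSVV,LS}. The case of fair two-valued variables is the problem of counting knapsack solutions. For it, Feng and Jin~\cite{FJ} gave a subquadratic randomised algorithm, and Jin, Park and Saha~\cite{JPS} recently reached time $\tO(n/\varepsilon^2)$; see also~\cite{CMMZ}. Their tools, Fourier transforms and exponential tilting, are tailored to sums. We allow maxima and arbitrary distributions and have a smaller exponent of $1/\varepsilon$. We do not improve on their bounds for exponentially small probabilities.

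Quantile sketches~\cite{ACHPWY,CKLTV} use unbiased random compression so that errors cancel, and we take this idea from them. A merge of sketches is a mixture, which scales the error of each part by its weight. Sums and maxima come with no such weights, and our analysis has to find a substitute.

The compression rule of Section~\ref{sec:grid} is stratified resampling~\cite{Kit} of a sorted table, whose connection with optimal transport is studied in~\cite{LWDL}. We place extra atoms in the tails, as the weighted ensemble method does~\cite{HK}. Particle methods on trees appear in~\cite{Lin}. For one-dimensional Markov chains, array-RQMC~\cite{LLT} attains variance $O(m^{-3/2})$ with $m$ particles, the rate that underlies our exponent $4/3$. The bounds in~\cite{LLT}, like the general ones in~\cite{CDG}, grow at least linearly with the number of steps. Ours grow polylogarithmically.

We also use several standard devices: balancing of expressions~\cite{Brent}, jittered sampling~\cite{BC}, and repeated halving by low-discrepancy colourings~\cite{Cha}, computed as in~\cite{ALS}. Bounding influences by entropy follows~\cite{IMR}, and the summation by parts in Lemma~\ref{lem:variance} is in the style of Garsia~\cite{Gar}.

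\section{How errors accumulate}\label{sec:errors}

\subsection{One-sided and deterministic rules}

A \emph{compression rule} replaces a table by one with at most $m$ atoms, all in the convex hull of the original support. It is applied at every node, including the leaves. It is \emph{one-sided} if it never decreases the cdf, or if it never increases it. It is \emph{idempotent} if it leaves its own outputs unchanged, as a rule that minimises $d_K$ does.

\begin{proposition}\label{prop:lower}
Every one-sided rule, even a random one, makes a Kolmogorov error of at least $1/3$ on some schedule with $O(m^2)$ tasks. Every deterministic idempotent rule does so on some schedule with $O(m^4)$ tasks.
\end{proposition}
\begin{proof}
Let $Y$ be uniform on $\{0,\dots,4m\}$ and let $Y'$ be its compression. At least $m$ of the $2m$ intervals $(2j,2j+2)$ contain no atom of $Y'$. On such an interval $F_{Y'}$ is constant, while $F_Y$ jumps by $1/(4m+1)$ at the midpoint.

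If the rule is one-sided, then $\E Y-\E Y'=\int(F_{Y'}-F_Y)$ has a fixed sign and absolute value at least $m/(4m+1)\ge1/5$. Put $q$ copies of $Y$ in series. Compressing the leaves moves the mean by at least $q/5$, and the variance is at most $4m^2q$ both before and after. For $q=Cm^2$ with $C$ large, Chebyshev's inequality gives a distance of at least $1/3$. Later compressions can only move the cdf further in the same direction.

For the second claim let $f(c)=\E\max(Y,c)-\E\max(Y',c)=\int_c^\infty(F_{Y'}-F_Y)$. On one half of an empty interval $f$ changes by at least $1/(8m+2)$, so $|f(c)|\ge1/(16m+4)$ for some $c\ge0$. Consider $Cm^4$ copies of $\max(Y,c)$ in series, and the same schedule with $Y'$ in place of $Y$. By Chebyshev's inequality their makespans are at distance at least $2/3$. By idempotence they produce the same output, which is therefore at distance at least $1/3$ from one of them.
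\end{proof}

We will therefore compress without bias, and make the result one-sided only at the end. Let $Q_\mu(u)=\min\{x:\mu((-\infty,x])\ge u\}$ denote the quantile function. Call a random table $\mu$ an \emph{upper $(\sigma,p)$-estimate} of $X$ if $\E\mu$ is the distribution of $X$ and
\[
\Var\mu(R)\le\sigma^2\,(\Pr(X\in R)+p)^2
\]
for every half-line $R=(t,\infty)$ or $[t,\infty)$. Lower estimates are defined in the same way with the opposite half-lines.

\begin{lemma}\label{lem:median}
Let $\sigma\le1/2$. Let $\pi$ be the table whose cdf is the pointwise median of the cdfs of a suitable odd number, $O(\log(1/(\sigma p\delta)))$, of independent upper $(\sigma,p)$-estimates of $X$. With probability at least $1-\delta$,
\begin{equation}\label{eq:uniform}
|\pi(R)-\Pr(X\in R)|\le6\sigma\,(\Pr(X\in R)+p)
\end{equation}
for all upper half-lines $R$. The same holds for lower estimates and lower half-lines. If \eqref{eq:uniform} holds for the upper half-lines with $\sigma=\varepsilon/120$, then $\pi$ and the largest value $x_{\max}$ of $X$ yield, in time $\tO(|\pi|+1/\varepsilon)$, a one-sided $(\varepsilon,p)$-approximation of size $O(\varepsilon^{-1}\log(1/p))$.
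\end{lemma}
\begin{proof}
For a fixed $R$, each estimate errs by at most $2\sigma(\Pr(X\in R)+p)$ with probability at least $3/4$. Consider the open and closed half-lines that start at the quantiles of $X$ of orders $2\sigma p,4\sigma p,\dots$. By Hoeffding's inequality and a union bound, with probability $1-\delta$ the median has this accuracy on all of them. It is exact on $\emptyset$ and $\mathbb R$. Any other half-line lies between two of these sets whose probabilities differ by at most $2\sigma p$, which gives \eqref{eq:uniform}.

For the last claim put $\kappa=\varepsilon/20$. For $t<x_{\max}$, clip the number $(\pi((t,\infty))+\kappa p)/(1-\kappa)$ to the interval $[p/2,1]$, round it up to an integer power of $1+\kappa$, and let $\Pr(X'>t)$ be the result. For $t\ge x_{\max}$ let $\Pr(X'>t)=0$. The two required inequalities follow from \eqref{eq:uniform}, and only $O(\kappa^{-1}\log(1/p))$ values occur.
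\end{proof}

\subsection{Unbiased rules}

An \emph{expression} is an ordered tree with independent finitely supported random variables at the leaves, in which each inner node $v$ applies a function $\varphi_v$ to the values of its children. Let $X_v$ be the value of $v$ and $\lambda_v$ its distribution. Number the nodes $1,\dots,M$ in post-order.

An \emph{unbiased evaluation} chooses a table $\mu_v$ at time $v$. Let $\nu_v$ be the distribution of $\varphi_v$ applied to independent draws from the children's tables, with $\nu_v=\lambda_v$ at a leaf. We require that $\mu_v$ depend only on the children's tables and on fresh randomness, and that its conditional mean be $\nu_v$. Then the tables of disjoint subtrees are independent, and $\E\mu_v=\lambda_v$ by induction. Let $\F_i$ be the history up to time $i$. The \emph{expression at time $i$} is obtained by replacing each maximal finished subtree by a leaf distributed according to its table.

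Fix a set $R$ of root values. Let $Z_i$ be its probability in the expression at time $i$, so that $Z_0=\lambda_M(R)$ and $Z_M=\mu_M(R)$. Let $b(v)$ be the time just before the first node of the subtree of $v$ is visited. Let $g_v(x)$ be the probability of $R$ in the expression at time $b(v)$ when the value of $v$ is set to $x$. Nothing outside this subtree changes between times $b(v)$ and $v$. Hence, writing $\mu(g)=\int g\,d\mu$,
\[
Z_{b(v)}=\lambda_v(g_v),\qquad Z_{v-1}=\nu_v(g_v),\qquad Z_v=\mu_v(g_v).
\]
So $(Z_i)$ is a martingale, and
\begin{equation}\label{eq:sum}
\Var Z_M=\sum_v\E V_v,\qquad\text{where } V_v=\Var(\mu_v(g_v)\mid\F_{v-1}).
\end{equation}

We will charge $V_v$ to the information that a subtree carries about $R$. Let $\Phi(x)=x\ln x$ and, for $g\ge0$, let $\Ent_\mu g=\mu(\Phi(g))-\Phi(\mu(g))$. This quantity is convex in $g$ and concave in $\mu$. If $z=\mu(g)>0$, then
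\begin{equation}\label{eq:psi}
\Ent_\mu g=\mu(\psi_z(g)),\qquad\text{where }\psi_z(x)=x\ln(x/z)-x+z\ge(\sqrt x-\sqrt z)^2 .
\end{equation}
The inequality follows from $\ln y\ge1-1/y$ with $y=\sqrt{x/z}$.

Reveal the leaves of the expression at time $i$ from left to right, and let $W$ be the conditional probability of $R$ given the leaves seen so far. By Jensen's inequality the mean of $\Phi(W)$ never decreases. It goes from $\Phi(Z_i)$ to $0$. Let $I_i(v)$ be its increase while the leaves below $v$ are revealed. For an \emph{antichain} $\mathcal A$, that is, a set of nodes with disjoint subtrees, we get
\begin{equation}\label{eq:antichain}
\sum_{v\in\mathcal A}I_i(v)\le Z_i\ln(1/Z_i).
\end{equation}

\begin{lemma}\label{lem:info}
(a) Let $H_v=\Ent_{\lambda_v}g_v$. If $b(v)\ge i$, then $\E[H_v\mid\F_i]\le I_i(v)$.

(b) For a node $v$ with left child $l$ and right child $r$, let
\[
H'_v=\int\Ent_{\mu_r}g_v(\varphi_v(x,\cdot))\,d\mu_l(x).
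\]
If $v>i$, then $\E[H'_v\mid\F_i]\le I_i(r)$.
\end{lemma}
\begin{proof}
Given $\F_i$, the rest of the run is an unbiased evaluation of the expression at time $i$, in which the new leaves keep their tables. So we may assume that $i=0$.

Let $Y$ be the vector of values of the maximal subtrees finished at time $b(v)$. Let $G(y,x)$ be the probability of $R$ when $Y$ is set to $y$ and $X_v$ to $x$. By definition,
\[
I_0(v)=\E\,\Ent_{\lambda_v}G(Y,\cdot),\qquad I_0(r)=\E\,\Ent_{\lambda_r}G(Y,\varphi_v(X_l,\cdot)).
\]
Let $\mu$ be the product of the tables of these subtrees. Then $g_v=\int G(y,\cdot)\,d\mu(y)$, and $\E\mu$ is the distribution of $Y$. Convexity in the function gives $H_v\le\int\Ent_{\lambda_v}G(y,\cdot)\,d\mu(y)$, and (a) follows by taking expectations. It also gives
\[
H'_v\le\iint\Ent_{\mu_r}G(y,\varphi_v(x,\cdot))\,d\mu(y)\,d\mu_l(x).
\]
The tables $\mu,\mu_l,\mu_r$ are independent and unbiased, so (b) follows from concavity in $\mu_r$.
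\end{proof}

\begin{lemma}\label{lem:variance}
Let $\tau_j$ be finitely many fixed times, and let $h_j\ge0$ be random variables such that
\[
\E\Big[\sum_{j:\,\tau_j\ge i}h_j\,\Big|\,\F_i\Big]\le D\,Z_i\ln(1/Z_i)\quad\text{for all } i.
\]
Suppose that $\Var Z_M\le\eta\sum_j\E[Z_{\tau_j}h_j]+\zeta$ and that $\theta=\eta D\ln(1/p)\le1/8$. Then $\Var Z_M\le8\theta(Z_0+p)^2+2\zeta$.
\end{lemma}
\begin{proof}
Let $Z_i^*=\max(p,Z_0,\dots,Z_i)$ and $Z^*_{-1}=0$. Then
\[
\sum_jZ_{\tau_j}h_j\le\sum_{i\ge0}(Z_i^*-Z_{i-1}^*)\sum_{j:\,\tau_j\ge i}h_j .
\]
Condition the $i$th term on $\F_i$. Since $p\le1/e$, we have $Z_i\ln(1/Z_i)\le Z_i^*\ln(1/p)$. The expectation of the sum is therefore at most $D\ln(1/p)\,\E[(Z_M^*)^2]$. By Doob's inequality, $\E[(Z_M^*)^2]\le p^2+4\E Z_M^2$. Thus $\Var Z_M\le\theta(p^2+4Z_0^2+4\Var Z_M)+\zeta$, and the claim follows because $4\theta\le1/2$.
\end{proof}

\section{An algorithm for monotone operations}\label{sec:grid}

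In this section the expression is a binary tree with $n$ leaves and real values. Each $\varphi_v$ is non-decreasing in both arguments and can be evaluated at unit cost. This covers sums, maxima and minima, and also monotone Markov chains of any length.

Let $L\ge2$ and $\rho=2^{-L}$. The \emph{dyadic points} are $2^{-j}$ and $1-2^{-j}$ for $1\le j\le L$. Divide each interval between consecutive dyadic points into $s$ equal \emph{inner strata}, and add the two end strata $(0,\rho]$ and $(1-\rho,1]$. There are $m\le2Ls$ strata, and every inner stratum $(u,u']$ satisfies
\begin{equation}\label{eq:width}
u'-u\le\min(u,1-u')/s .
\end{equation}

\begin{algorithm}[ht]
\DontPrintSemicolon
$D\gets1+\log_2n$, \ $s\gets\lceil64D\ln(1/p)/\sigma^2\rceil$, \ $L\gets\lceil\log_2(2\sqrt n/(\sigma p))\rceil$\;
Order the children of each node so that the left one has at least as many leaves as the right one\;
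\For{each node $v$ in post-order}{
 Compute $\nu_v$ exactly and sort it\;
 \For{each stratum $(u,u']$, independently}{
  Draw $U$ uniformly from $(u,u']$\;
  Give $\mu_v$ an atom of mass $u'-u$ at $Q_{\nu_v}(U)$\;
 }
}
\Return{the table of the root}
\caption{$gridApprox(X,\sigma,p)$}
\end{algorithm}

\begin{example}
With $L=2$ and $s=1$ the strata are the four quarters of $(0,1]$. Suppose that $\nu_v$ has mass $0.9$ at $0$ and mass $0.1$ at $5$. The first three atoms of $\mu_v$ are then at $0$. The fourth is at $5$ with probability $0.4$ and at $0$ otherwise.
\end{example}

All nodes use the same strata. An operation that hardly changes the order of the atoms therefore causes hardly any noise, and this is why the depth of the tree does not appear in the next bound.

\begin{proposition}\label{prop:grid}
For $\sigma\le1$, the table $gridApprox(X,\sigma,p)$ is both an upper and a lower $(\sigma,p)$-estimate of $X$.
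\end{proposition}
\begin{proof}
The evaluation is unbiased by construction. Let $R$ be an upper half-line, so that every $g_v$ is non-decreasing. Lower half-lines are symmetric.

Fix an inner node $v$ with children $l,r$, and condition on $\F_{v-1}$. Let $Y\sim\mu_l$ and $Y'\sim\mu_r$ be independent, and define
\[
\gamma(x)=\E\,g_v(\varphi_v(x,Y')),\qquad G(u)=g_v(Q_{\nu_v}(u)),\qquad\Gamma(u)=\gamma(Q_{\mu_l}(u)).
\]
The functions $G$ and $\Gamma$ are the non-decreasing rearrangements of $g_v(\varphi_v(Y,Y'))$ and of $\gamma(Y)$. Among all couplings of two real distributions, the monotone one minimises the mean squared difference. Together with \eqref{eq:psi}, applied for each value of $Y$, this gives
\begin{equation}\label{eq:rearrange}
\int_0^1(\sqrt G-\sqrt\Gamma)^2\,du\le\E\Big(\sqrt{g_v(\varphi_v(Y,Y'))}-\sqrt{\gamma(Y)}\Big)^2\le H'_v .
\end{equation}

The table $\mu_l$ was built on the same strata, so $\Gamma$ is constant on each stratum. On an inner stratum $(u,u']$ we have $G\le Z_{v-1}/(1-u')$, because $G$ is non-decreasing and has integral $Z_{v-1}$. Since $|x-y|\le2\sqrt{\max(x,y)}\,|\sqrt x-\sqrt y|$, the contribution of this stratum to $V_v$ is
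\begin{align*}
(u'-u)^2\Var G(U)&\le(u'-u)^2\,\frac{4Z_{v-1}}{1-u'}\Var\sqrt{G(U)}\\
&\le\frac{4Z_{v-1}}{s}\int_u^{u'}(\sqrt G-\sqrt\Gamma)^2 ,
\end{align*}
where we used \eqref{eq:width}. Each end stratum contributes at most $\rho^2/4$. By \eqref{eq:rearrange},
\[
V_v\le(4/s)\,Z_{v-1}H'_v+\rho^2/2 .
\]
For a leaf, the same argument with the constant $\Gamma=Z_{v-1}$ gives this bound with $H_v$ in place of $H'_v$.

A path from the root takes at most $\log_2n$ steps to the right. The right children reached with a given number of such steps form an antichain, and so do the leaves. By Lemma~\ref{lem:info}, \eqref{eq:sum} and \eqref{eq:antichain}, we can apply Lemma~\ref{lem:variance} with $\tau_v=v-1$, $D=1+\log_2n$, $\eta=4/s$ and $\zeta=n\rho^2$. Line~1 ensures that $8\theta\le\sigma^2/2$ and $2\zeta\le\sigma^2p^2/2$.
\end{proof}

\begin{theorem}\label{thm:monotone}
For every monotone expression $X$, one can compute in time $\tO(N+n\varepsilon^{-2})$ a table $\pi$ such that, with probability at least $1-\delta$,
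\[
|\pi(R)-\Pr(X\in R)|\le\varepsilon\,(\Pr(X\in R)+p)
\]
for all upper and lower half-lines $R$. A one-sided $(\varepsilon,p)$-approximation can be computed with the same time bound and success probability.
\end{theorem}
\begin{proof}
Sort the input tables once. For $\sigma=1$ we have $m=\tO(1)$, so each run of $gridApprox$ then takes time $\tO(nm^2)=\tO(n)$. The average of $\lceil(120/\varepsilon)^2\rceil$ independent runs is an upper and a lower $(\varepsilon/120,p)$-estimate. Now apply Lemma~\ref{lem:median}. The value $x_{\max}$ is found by giving each leaf its largest value.
\end{proof}

\section{An improved algorithm for series-parallel schedules}\label{sec:fast}

To go below $\varepsilon^{-2}$ we first balance the tree, at the price of storing distributions of pairs. We then show how to perform one operation quickly with a small additive error. Finally we show that performing each operation separately on suitable pieces of the tables turns this additive guarantee into a relative one for the whole schedule.

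\subsection{Balancing the schedule}

Let the pair $(a,b)$ stand for the map $x\mapsto\max(x+a,b)$. Applying one such map after another corresponds to the associative product
\[
(a,b)\circ(a',b')=(a+a',\ \max(b+a',b')).
\]
Follow the path from the root of the schedule that always enters the child with more leaves, and list its nodes from the bottom up. To its leaf, of duration $T$, assign the factor $(0,T)$. To an inner node whose other child has makespan $Y$, assign the factor $(Y,0)$ if it is a sum and $(0,Y)$ if it is a maximum. Since durations are non-negative, the second coordinate of the product of these factors is the makespan.

Bracket this product as a balanced binary tree. Obtain each factor $(Y,0)$ or $(0,Y)$ by treating the side subtree recursively and applying the unary map $(a,b)\mapsto(b,0)$ or $(a,b)\mapsto(0,b)$. The recursion has depth at most $\log_2n$. The resulting \emph{balanced expression} has $M=O(n)$ nodes on $D=O(\log^2(2n))$ levels. From now on $v$ denotes one of its nodes, and $X_v=(A_v,B_v)$.

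For a product of consecutive factors $(a_j,b_j)$, the first coordinate is $\sum a_j$, and the second is computed by the recurrence $B\gets\max(B+a_j,b_j)$. One coordinate of each factor is zero. So each of $A_v$ and $B_v$ is a monotone expression in the sense of Section~\ref{sec:grid}. It uses each task below $v$ at most once, and its size is linear in the number of these tasks.

A \emph{range} is a set $\{(a,b):a>t_1\text{ or }b>t_2\}$ with $t_1,t_2\in[-\infty,\infty]$. A \emph{test function} is a convex combination of indicators of ranges. The preimage of a range under $x\mapsto x\circ y$, under $x\mapsto y\circ x$, under a translation, or under either unary map is again a range. Missing a deadline is a range at the root. Consequently, \emph{every $g_v$ is a test function}.

\subsection{A single product}\label{sec:product}

Call a random table $\mu$ of pairs a \emph{$\beta$-copy} of $\alpha$ if $\E\mu=\alpha$ and $\Var\mu(R)\le\beta$ for every range $R$. By Minkowski's inequality the same bound then holds for test functions. By the law of total variance, a $\beta'$-copy of a $\beta$-copy is a $(\beta+\beta')$-copy. Let $\alpha\circ\alpha'$ denote the distribution of the product of independent draws. Replacing either factor by a $\beta$-copy gives a $\beta$-copy of $\alpha\circ\alpha'$. Below, $k$ is a power of two.

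\begin{lemma}[Flattening]\label{lem:flatten}
After preprocessing in time $\tO(|\alpha|+k^2)$, one can draw independent $k^{-3}$-copies of $\alpha$, each made of $k^2$ atoms of equal mass, in time $\tO(k^2)$ per copy.
\end{lemma}
\begin{proof}
Sort $\alpha$ by the first coordinate and cut it into $k$ slabs of equal mass, splitting atoms where needed. Sort each slab by the second coordinate and cut it into $k$ parts of equal mass. Draw one atom from each part independently. The condition $a>t_1$ is non-constant on at most one slab, and $b>t_2$ is non-constant on at most one part of each slab. So at most $2k$ parts contribute to the variance, each at most $k^{-4}/4$.
\end{proof}

The next lemma uses the self-balancing walk of Alweiss, Liu and Sawhney~\cite[Algorithm~1 and Theorem~1.1]{ALS}. Given $q$ vectors of Euclidean norm at most $1$ in $\mathbb R^d$, it finds, with probability at least $1/2$, signs for which the signed sum has maximum norm $O(\log(2dq))$. Its running time is linear in the number of non-zero entries.

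\begin{lemma}[Splitting]\label{lem:split}
Let $j\le k^2$ be a power of two. A table of $k^2$ atoms of equal mass can be partitioned, in expected time $\tO(k^2)$, into groups of $j$ atoms so that the uniform distribution on each group differs from the whole table by $O(\log^4(2k)/j)$ on every test function.
\end{lemma}
\begin{proof}
Put $\ell=\log_2(2k)$. We first show how to halve a set of atoms whose size is a power of two. Replace both coordinates by their ranks, breaking ties arbitrarily. Each atom lies in $O(\ell^2)$ products of two dyadic intervals of ranks, and the complement of a range is a disjoint union of $O(\ell^2)$ such rectangles.

Match the atoms arbitrarily. For each matched pair take the difference of the incidence vectors of its atoms with the non-empty rectangles. These differences have norm $O(\ell)$. Run the walk on them, rescaled, until it succeeds, which is easily checked. The signs send one atom of each pair to each half. The counts of the two halves differ by $O(\ell^2)$ on each rectangle, and hence by $O(\ell^4)$ on each range.

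Halve all parts repeatedly until they have size $j$. Halving a part of size $j'$ changes the probability of a range by $O(\ell^4/j')$, and these changes sum to $O(\ell^4/j)$.
\end{proof}

\begin{algorithm}[ht]
\DontPrintSemicolon
Flatten $\alpha$ to $k^2$ atoms and split them into $k$ groups of size $k$\;
\For{$i\gets1$ \textbf{to} $k$, independently}{
 Choose one of the groups uniformly at random\;
 \For{each atom $x$ of this group, independently}{
  Draw $U$ uniformly from $((i-1)/k,\,i/k]$\;
  Output an atom of mass $k^{-2}$ at $x+Q_Y(U)\,e$\;
 }
}
\caption{$shift(\alpha,Y,e,k)$, for a real table $Y$ and $e\in\{(1,0),(1,1)\}$}
\end{algorithm}

\begin{proposition}\label{prop:shift}
Let $P\sim\alpha$ be independent of $Y$. Then $shift(\alpha,Y,e,k)$ is an $O(k^{-3}\log^8(2k))$-copy of the distribution of $P+Ye$. It is computed in expected time $\tO(|\alpha|+|Y|+k^2)$.
\end{proposition}
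\begin{proof}
Each random step preserves the mean. Fix a range $R$. The function $x\mapsto\Pr(x+Ye\in R)$ is a test function, so flattening contributes at most $k^{-3}$ to the variance.

Given the chosen groups, the conditional mean of the output on $R$ is an average of $k$ terms. The $i$th term is the mean, over the $i$th chosen group, of a test function that depends only on $i$ and $R$. The groups are chosen independently, so by Lemma~\ref{lem:split} their choice contributes $O(k^{-1}(\log^4(2k)/k)^2)$.

Finally, for each of the $k^2$ atoms $x$, the condition $x+Q_Y(u)e\in R$ is monotone in $u$. It is therefore non-constant on the interval of line~5 for at most one $i$, and $x$ is used in that round with probability $1/k$. So the draws of line~5 contribute at most $k^2\cdot k^{-1}\cdot k^{-4}$ in expectation. The time bound follows from the two lemmas.
\end{proof}

\begin{algorithm}[ht]
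\DontPrintSemicolon
Flatten $\alpha$ and $\alpha'$ to atoms $(a_i,b_i)$ and $(a'_j,b'_j)$, $1\le i,j\le k^2$\;
Sort the $2k^2$ keys $b_i$ and $b'_j-a'_j$ together, and build a complete binary tree over them\;
\For{each inner node of this tree, at depth $d$}{
 $k_d\gets k/2^{\lfloor d/2\rfloor}$\;
 Let $I$ be the indices $i$ in its right half and $J$ the indices $j$ in its left half\;
 Add $shift((a_i,b_i)_{i\in I},\,(a'_j)_{j\in J},\,(1,1),\,k_d)$ to $\mu$ with weight $|I||J|/k^4$\;
 Let $I$ be the indices $i$ in its left half and $J$ the indices $j$ in its right half\;
 Add $shift((a'_j,b'_j)_{j\in J},\,(a_i)_{i\in I},\,(1,0),\,k_d)$ to $\mu$ with weight $|I||J|/k^4$\;
}
Flatten $\mu$ to $k^2$ atoms, and split them into groups of size $2^{\lceil(3/2)\log_2k\rceil}$\;
\Return{a uniformly random group}
\caption{$compose(\alpha,\alpha',k)$. The measure $\mu$ starts empty, lists stand for uniform tables, and calls of weight zero are skipped.}
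\end{algorithm}

\begin{proposition}\label{prop:compose}
There is a constant $C$ such that $compose(\alpha,\alpha',k)$ is a $\beta(k)$-copy of $\alpha\circ\alpha'$, where $\beta(k)=Ck^{-3}\log^8(2k)$. It has at most $2k^{3/2}$ atoms. After preprocessing in time $\tO(|\alpha|+|\alpha'|+k^2)$, each independent run takes expected time $\tO(k^2)$.
\end{proposition}
\begin{proof}
The sets $I\times J$ of lines~5 and~7 partition all pairs $(i,j)$, according to the lowest common ancestor of their keys. In line~5 we have $b_i+a'_j\ge b'_j$, so the product of the two atoms is $(a_i,b_i)+a'_j(1,1)$. In line~7 the reverse inequality holds, and the product is $(a'_j,b'_j)+a_i(1,0)$. So, given line~1, the mean of $\mu$ is the product of the flattened tables.

At depth $d$ there are at most $2^{d+1}$ calls, each of weight at most $4^{-d}$. All calls are independent. By Proposition~\ref{prop:shift} they contribute a variance of
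\[
\sum_{d\ge0}2^{d+1}\,16^{-d}\cdot O\big(2^{3d/2}k^{-3}\log^8(2k)\big)=O(k^{-3}\log^8(2k)).
\]
The three flattenings in lines~1 and~9 add at most $3k^{-3}$, and the final choice of a group adds $O(k^{-3}\log^8(2k))$. The calls at depth $d$ take expected time $\tO(k^2+2^dk_d^2)=\tO(k^2)$, and there are $O(\log(2k))$ depths.
\end{proof}

\subsection{Layers}

Let $L=\lceil\log_2(\sqrt M/p)\rceil$ and $\rho=2^{-L}$. Let $Y$ be one of the variables $A_v,B_v$. Theorem~\ref{thm:monotone}, used with constant accuracy, supplies a table $\pi$ for which, with high probability,
\begin{equation}\label{eq:pilot}
|\pi(R)-\Pr(Y\in R)|\le(\Pr(Y\in R)+\rho)/4\quad\text{for all half-lines }R .
\end{equation}
Mark the points $Q_\pi(u)$, where $u$ runs over the dyadic points $2^{-j}$ and $1-2^{-j}$, $1\le j\le L$. The \emph{layers} of $Y$ are the marked points, as singletons, and the open intervals into which they cut the line. There are at most $4L$ layers. The two unbounded layers get weight $w(J)=\rho$, and a bounded layer gets weight
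\[
w(J)=\min\big\{\pi((-\infty,\inf J]),\ \pi([\sup J,\infty))\big\}.
\]
All marked points lie between $Q_\pi(\rho)$ and $Q_\pi(1-\rho)$. Hence $\rho\le w(J)\le1$, whether or not \eqref{eq:pilot} holds.

\begin{lemma}\label{lem:layers}
Assume \eqref{eq:pilot}. Every layer satisfies $\Pr(Y\in J)\le3w(J)$. For a bounded layer, both $\Pr(Y\le\inf J)$ and $\Pr(Y\ge\sup J)$ are at least $w(J)/2$.
\end{lemma}
\begin{proof}
By \eqref{eq:pilot}, $(4\pi(R)-\rho)/5\le\Pr(Y\in R)\le(4\pi(R)+\rho)/3$. The lower bound gives the second claim. For the first, it suffices to find a half-line of $\pi$-mass at most $2w(J)$ that contains $J$. This is immediate for singletons and for unbounded layers.

Let $J=(x,y)$ be bounded, and put $u=\pi((-\infty,x])$ and $u'=\pi((-\infty,y))$. No dyadic point lies in $(u,u']$, since its quantile would be a marked point inside $J$. So $u$ and $u'$ lie between the same two consecutive dyadic points. It follows that $u'\le2u$ and $1-u\le2(1-u')$. As $w(J)=\min(u,1-u')$, one of $(-\infty,y)$ and $(x,\infty)$ is the required half-line.
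\end{proof}

A \emph{cell} of $v$ is a product $c=J\times J'$ of a layer of $A_v$ and a layer of $B_v$. Its weight is $w(c)=\min(w(J),w(J'))$. For a product node $v$ with children $l,r$, a \emph{box} is a product $c\times c'$ of a cell of $l$ and a cell of $r$. Its weight is $w=w(c)w(c')$. There are at most $256L^4$ boxes. Under \eqref{eq:pilot}, each satisfies $\lambda_l(c)\lambda_r(c')\le9w$.

A range $R$ \emph{cuts} a box if the condition $x\circ y\in R$ is non-constant on $(x,y)\in c\times c'$. Write $g_v$ as a mixture of indicators of ranges, by conditioning on the leaves outside $v$ in the expression at time $b(v)$. Let $\omega$ be the total coefficient of the ranges that cut the box. The next lemma is the key step. It says that a box can be cut often only if $v$ carries information about missing the deadline.

\begin{lemma}\label{lem:influence}
Assume \eqref{eq:pilot} for $A_l,B_l,A_r,B_r$. Then every box of $v$ satisfies $(w\omega)^2\le48^2Z_{b(v)}H_v+\rho^2$.
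\end{lemma}
\begin{proof}
If one of the four layers is unbounded, then $w\le\rho$. So assume that all are bounded. We keep $g_v$ fixed and take probabilities over the true durations of the tasks below $v$. We use Harris's inequality~\cite{Har}: for independent real variables, two increasing events are non-negatively correlated, and so are two decreasing events.

Let $E^-$ be the event that each of $A_l,B_l,A_r,B_r$ is at most the infimum of its layer. It is an intersection of four decreasing events, so $\Pr(E^-)\ge w^2/16$ by Harris's inequality and Lemma~\ref{lem:layers}. Let $a,b,a',b'$ be the suprema of the four layers. Each of the increasing events
\[
\{A_l\ge a,\ A_r\ge a'\},\qquad\{B_l\ge b,\ A_r\ge a'\},\qquad\{B_r\ge b'\}
\]
has probability at least $w/4$.

Suppose that the range $R$ with thresholds $t_1,t_2$ cuts the box. By monotonicity, $X_v\notin R$ on $E^-$. Also $(a,b)\circ(a',b')\in R$, which means that $a+a'>t_1$, or $b+a'>t_2$, or $b'>t_2$. So one of the three events forces $X_v\in R$. Hence one of them, call it $E^+$, does so for cutting ranges of total coefficient at least $\omega/3$.

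For those ranges, $\Pr(X_v\in R\mid E^+)-\Pr(X_v\in R\mid E^-)=1$. For all ranges, Harris's inequality gives
\[
\Pr(X_v\in R\mid E^-)\le\Pr(X_v\in R)\le\Pr(X_v\in R\mid E^+).
\]
Put $z=Z_{b(v)}$ and $z^\pm=\E[g_v(X_v)\mid E^\pm]$. Averaging over the ranges, we obtain
\[
z^-\le z\le z^+\qquad\text{and}\qquad z^+-z^-\ge\omega/3 .
\]
We also have $z^+\le z/\Pr(E^+)$, which in particular settles the case $z=0$. For $z>0$, Jensen's inequality and \eqref{eq:psi} give $H_v\ge\Pr(E^\pm)(\sqrt{z^\pm}-\sqrt z)^2$. Therefore
\begin{align*}
z^+-z&\le2\sqrt{z^+}\,(\sqrt{z^+}-\sqrt z)\le\frac{2\sqrt{zH_v}}{\Pr(E^+)}\le\frac{8\sqrt{zH_v}}{w},\\
z-z^-&\le2\sqrt z\,(\sqrt z-\sqrt{z^-})\le\frac{2\sqrt{zH_v}}{\sqrt{\Pr(E^-)}}\le\frac{8\sqrt{zH_v}}{w}.
\end{align*}
Adding the two lines gives $w\omega\le48\sqrt{zH_v}$.
\end{proof}

\subsection{The complete algorithm}

Let $\sigma=\varepsilon/120$ and $\eta(k)=9\cdot256\cdot48^2\,L^4\beta(k)$. Let $k$ be the least power of two for which $10\,\eta(k)D\ln(1/p)\le\sigma^2$. Then $k=\tO(\varepsilon^{-2/3})$. We write $\mu|c$ for $\mu$ conditioned on the cell $c$.

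\begin{algorithm}[ht]
\DontPrintSemicolon
Build the balanced expression\;
Compute the layers of all $A_v$ and $B_v$ by Theorem~\ref{thm:monotone}, so that \eqref{eq:pilot} holds for all of them with probability at least $1-\delta\rho^2/2$\;
\For{$O(\log(1/(\varepsilon p\delta)))$ independent rounds}{
 \For{each node $v$ in post-order}{
  \eIf{$v$ is a leaf or a unary node}{$\mu_v\gets\nu_v$\;}{
   \For{each box $c\times c'$, of weight $w$, with $q=\mu_l(c)\mu_r(c')>0$}{
    Average $\lceil q/w\rceil$ independent runs of $compose(\mu_l|c,\,\mu_r|c',\,k)$\;
    Add this average to $\mu_v$ with weight $q$\;
   }
  }
 }
 Record the second marginal of the table of the root\;
}
\Return{the one-sided approximation that Lemma~\ref{lem:median} builds from the recorded tables}
\caption{$layerApprox(X,\varepsilon,p,\delta)$}
\end{algorithm}

\begin{theorem}\label{thm:correct}
With probability at least $1-\delta$, $layerApprox(X,\varepsilon,p,\delta)$ is a one-sided $(\varepsilon,p)$-approximation of the makespan $X$.
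\end{theorem}
\begin{proof}
Fix an outcome of line~2 for which \eqref{eq:pilot} holds throughout. Each round is then an unbiased evaluation of the balanced expression. Fix a deadline $t$ and consider the root event $\{(a,b):b>t\}$. Closed half-lines need no separate treatment, because the recorded tables are supported on the finite support of $X$.

Only product nodes have $V_v\ne0$. Consider a box of such a node. A copy is supported within the support of the table it copies. So a range that does not cut the box has the same probability, $0$ or $1$, in every output of $compose$. By Minkowski's inequality, the integral of $g_v$ against one output has variance at most $\omega^2\beta(k)$. Hence
\[
V_v\le\sum_{\text{boxes}}\frac{q^2\omega^2\beta(k)}{\lceil q/w\rceil}\le\beta(k)\sum_{\text{boxes}}q\,w\,\omega^2 .
\]
The number $\omega$ is determined at time $b(v)$, and $\E[q\mid\F_{b(v)}]=\lambda_l(c)\lambda_r(c')\le9w$. By Lemma~\ref{lem:influence},
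\[
\E V_v\le9\beta(k)\sum_{\text{boxes}}\E[(w\omega)^2]\le\eta(k)\big(\E[Z_{b(v)}H_v]+\rho^2\big).
\]

Each of the $D$ levels is an antichain. By Lemma~\ref{lem:info}(a), \eqref{eq:sum} and \eqref{eq:antichain}, we can apply Lemma~\ref{lem:variance} with $\tau_v=b(v)$, $h_v=H_v$ and $\zeta=\eta(k)M\rho^2\le\eta(k)p^2$. It gives
\[
\Var Z_M\le10\,\eta(k)D\ln(1/p)\,(Z_0+p)^2\le\sigma^2(Z_0+p)^2 .
\]
The recorded tables are therefore independent upper $(\sigma,p)$-estimates of $X$. Lemma~\ref{lem:median}, with failure probability $\delta/2$, completes the proof.
\end{proof}

\begin{theorem}\label{thm:time}
The $layerApprox$ algorithm has expected running time $\tO(N+n\varepsilon^{-4/3})$, and the table of each product node has expected size $\tO(1/\varepsilon)$.
\end{theorem}
\begin{proof}
Each task lies below at most $D$ nodes. The expressions of line~2 thus have total size $O(ND)$, and that line takes time $\tO(N)$.

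If line~2 succeeds, the expected number of runs of $compose$ for one box in one round is at most $1+\E q/w\le10$. If it fails, the number of runs is at most $\rho^{-2}$, and this happens with probability at most $\rho^2$. So the expected number is at most $11$.

By Proposition~\ref{prop:compose}, a product node has a table of expected size $O(L^4k^{3/2})=\tO(1/\varepsilon)$, and it takes expected time $\tO(\E|\mu_l|+\E|\mu_r|+k^2)$. Every other table is an input table, or the image under a unary map of an input table or of the table of a product node. Summing over the $O(n)$ nodes and over the rounds gives $\tO(N+nk^2)=\tO(N+n\varepsilon^{-4/3})$.
\end{proof}

Theorems~\ref{thm:correct} and~\ref{thm:time}, with the size bound of Lemma~\ref{lem:median}, prove Theorem~\ref{thm:main}.

\section{Discussion}\label{sec:discussion}

Up to logarithmic factors, a whole series-parallel schedule needs tables no larger than a single compression does. The reason is that the variance of an unbiased step can be charged to information about the event of missing the deadline, and disjoint parts of the schedule share a bounded amount of that information. Locally optimal deterministic rules cannot achieve this, by Proposition~\ref{prop:lower}.

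The results are asymptotic, and we have not implemented the algorithms. The logarithmic factors of $layerApprox$ are large, so $gridApprox$ is the natural candidate for experiments. Both algorithms depend polynomially on $\log(1/p)$, so they are not near-linear for exponentially small probabilities.

Two questions remain open. The exponent $4/3$ comes only from the single product of Section~\ref{sec:product}, and a $\beta$-copy of a product in time $\tO(\beta^{-1/2})$ would give total time $\tO(N+n/\varepsilon)$. Is that possible? Also, Proposition~\ref{prop:lower} concerns only rules that see one table at a time. Can a deterministic algorithm that inspects the whole schedule run in near-linear time?

\end{document}
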